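# The Exact Tolerable DoS Duty Cycle for Following an Unknown Analytic Circle-Map Leader under Composite Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much Denial of Service (DoS) a leader-following protocol can tolerate when the leader's dynamics must be learned from noise-free data. The attacker may jam at most $M+\beta k$ instants up to time $k$, so unused budget accumulates. The scalar leader obeys $y_0(k+1)=f_0(y_0(k))$, where $|f_0'|\le L$, $L>1$, and the unknown increment $f_0(y)-y$ is $2\pi$-periodic and lies in the Hardy space of a strip of half-width $\sigma$. The critical duty cycle is

$$
\beta^*=\frac{-\ln\alpha}{\ln L-\ln\alpha},\qquad 
\alpha=\prod_{j\ge1}\tanh^2\frac{(2j-1)\pi^2}{4\sigma}. \tag{1}
$$

For $\beta\le\beta^*$, a twin layer that sends two real numbers per packet has vanishing estimation error on every leader-rooted graph. Followers in compact dynamic-linearization form, with known positive gain bounds, then track with an explicit ultimate bound under rate-bounded actuation attacks. For $\beta>\beta^*$, one fixed DoS schedule defeats every protocol: for some leader in the class, the error grows linearly along a subsequence. The tolerable duty cycle drops to zero if the common strip or the common period is removed, or if the leader has two states.

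## I. Introduction

A follower that loses contact with its leader has to predict the leader's motion. In a data-driven multi-agent system (MAS), the model used for this prediction is learned through the channel that is under attack. DoS attacks therefore both shorten the training record and lengthen the prediction horizon.

Gong et al. [1] study an unknown scalar autonomous leader and unknown followers under DoS attacks and unbounded actuation attacks (AAs). They estimate the leader on a twin layer (TL) and track the estimate on a cyber-physical layer (CPL). They state a uniformly ultimately bounded (UUB) error under the condition

$$\beta<\frac{-\ln\alpha_1}{\ln\alpha_2-\ln\alpha_1},$$

where $\alpha_1<1<\alpha_2$ bound the contraction and growth of their observer error. Their Assumption 5 limits the DoS duration on the intervals $[0,k]$, whereas their proof applies the limit to every window $[j,k]$. Under the window constraint, every $\beta<1$ can be tolerated (Remark 2). Under the assumption as stated, blackouts can be arbitrarily long. This paper asks what any protocol can then achieve.

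Window constraints go back to De Persis and Tesi [2]. Feng and Tesi [3] obtain maximal tolerance under them by prediction with a known linear model. Cetinkaya, Ishii and Hayakawa [4] show that an attacker constrained only from time zero can wait and then jam, and that this defeats a loop subject to persistent disturbance. We use their wait-then-jam idea. Our leader has no disturbance, however, and the followers keep learning while the attacker waits. The twin layer of Cui et al. [5] does reconstruct leader dynamics under DoS, but for linear leaders that transmit their matrices. For unknown chaotic signals, Viswanath, Liang and Serkh [6] discuss a recurrence-based prediction horizon that is logarithmic in the record length. A positive duty cycle requires a linear horizon. We know of no earlier exact DoS threshold for a nonparametric class of leaders.

The main contributions are as follows.

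1. A TL based on kernel interpolation has vanishing error for the leader class above whenever $\beta\le\beta^*$, including equality (Theorem 1).
2. For every $\beta>\beta^*$, we construct leaders in this class and one DoS schedule that defeat all protocols, even randomized ones with unlimited packet size (Theorem 2). Hence UUB consensus is achievable if and only if $\beta\le\beta^*$ (Theorem 3). The exact limit has the form of the condition in [1], with a learning rate $\alpha$ and the leader's slope bound $L$ in place of the observer constants.
3. Without a common strip, a common period, or a scalar state, no positive duty cycle is tolerable (Corollary 1). In particular, no protocol attains the conclusion of [1] under its stated assumptions alone.

Blaschke products are a classical tool for the optimal recovery of analytic functions [7], [8], and Lemma 1 belongs to that theory. Steering chaotic orbits by small perturbations is also a known idea [9]. The main new step is to make the orbit of a single time-invariant map produce nearly worst-case data, followed by nearly worst-case error amplification, infinitely often.

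*Notations:* $f^t$ is the $t$-th iterate of $f$, $\mathrm{id}$ is the identity map, and $\Delta x(k)=x(k)-x(k-1)$. Two reals are *congruent*, written $x\equiv y$, if $x-y\in2\pi\mathbb Z$.

## II. Preliminaries and System Setup

### A. Graph Theory

The leader is node $0$ and the followers are nodes $1,\dots,N$ of a fixed directed graph.

**Assumption 1.** Every follower can be reached from node $0$ by a directed path.

We fix a shortest-path tree rooted at $0$. The depth of follower $i$ is $h_i\le N$.

### B. Data Models

The followers have the compact form dynamic linearization used in [1].

**Assumption 2.** With $\bar u_i$ the input that reaches the actuator,

$$y_i(k+1)=y_i(k)+\phi_i(k)\Delta\bar u_i(k),\qquad 0<\varepsilon\le\phi_i(k)\le b_c .$$

The bounds $\varepsilon,b_c$ are known and the gains $\phi_i(k)$ are not.

For $\sigma>0$, let $X_\sigma$ be the Hilbert space of real functions $p(x)=\sum_{n\in\mathbb Z}p_ne^{\mathrm inx}$ that are holomorphic in $|\operatorname{Im}z|<\sigma$ and satisfy

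$$\|p\|^2=\sum_n|p_n|^2\cosh(2n\sigma)=\lim_{s\uparrow\sigma}\frac1{2\pi}\int_0^{2\pi}|p(x+\mathrm is)|^2dx<\infty. \tag{2}$$

This space contains the real trigonometric polynomials and embeds continuously in $C^1$. Its reproducing kernel is $K(x-y)$, where

$$K(x)=\sum_{n\in\mathbb Z}\frac{\cos nx}{\cosh 2n\sigma}.$$

In particular, $|p(x)|\le\sqrt{K(0)}\,\|p\|$ for real $x$. For $L>1$ and $\Omega>0$, set

$$\mathcal F(\sigma,L,\Omega)=\{f=\mathrm{id}+p:\ p\in X_\sigma,\ |f'|\le L\text{ and }|p|\le\Omega\text{ on }\mathbb R\}.$$

**Assumption 3.** The leader obeys $y_0(k+1)=f_0(y_0(k))$ for an unknown $f_0=\mathrm{id}+p\in\mathcal F(\sigma,L,\Omega)$.

**Remark 1.** The state is an unwrapped phase, as in the Arnold map $y\mapsto y+c_1+c_2\sin y$. It may be unbounded, while its increments are bounded by $\Omega$ as in [1]. No bound on $\|p\|$ is prescribed. □

Let $W(z)=\tanh\frac{\pi z}{4\sigma}$ and

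$$S(z)=W(z)\prod_{j\ge1}W(2\pi j-z)\,W(2\pi j+z).$$

**Lemma 1.** Let $n$ be even, let $z_1,\dots,z_n\in\mathbb R$, and put $\Pi(x)=\prod_{j=1}^nS(x-z_j)$.

(a) On $\mathbb R$, the function $|S|$ is continuous and $2\pi$-periodic, and it vanishes exactly on $2\pi\mathbb Z$. Moreover $|S(x)|\le\alpha$, with equality exactly when $x\equiv\pi$.

(b) $\Pi\in X_\sigma$ and $\|\Pi\|=1$.

(c) If the $z_j$ are pairwise incongruent zeros of $g\in X_\sigma$, then $|g(x)|\le\sqrt{K(0)}\,\|g\|\,|\Pi(x)|$ for real $x$.

**Proof.** The product defining $S$ converges locally uniformly in $|\operatorname{Im}z|<2\sigma$. Its zeros there are simple and form the set $2\pi\mathbb Z$. Since $W$ is odd and tends to $\pm1$ at $\pm\infty$, we have $S(-z)=-S(z)$ and $S(z+2\pi)=-S(z)$.

The function $\ln\tanh$ is strictly concave on $(0,\infty)$. Hence $\ln S$ is strictly concave on $(0,2\pi)$, and it is symmetric about $\pi$. As $S(\pi)=\alpha$, part (a) follows.

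Because $n$ is even, $\Pi$ is periodic. Also $|W|=1$ on $\operatorname{Im}z=\pm\sigma$, so $|\Pi(x+\mathrm is)|\to1$ uniformly as $s\uparrow\sigma$. Now (2) gives (b). In (c), the quotient $g/\Pi$ is holomorphic in the strip, and (2) gives $\|g/\Pi\|=\|g\|$. Evaluating $g/\Pi$ at $x$ proves (c). ■

## III. Problem Formulation

### A. Attack Descriptions

*1) DoS attacks:* At a *jammed* instant no link works, and at a *clean* instant all links work. As in [1], each agent knows whether the current instant is jammed. Let $J(k)$ be the number of jammed instants in $[0,k]$.

**Assumption 4.** $J(k)\le M+\beta k$ for all $k\ge0$, where $M\ge0$ and $0<\beta<1$.

*2) Unbounded actuation attacks:* The actuator receives $\bar u_i=u_i+\chi_i$.

**Assumption 5.** $|\Delta\chi_i(k)|\le\bar d$.

### B. Problem Formulation

A virtual leader on the TL records $y_0(k)$ at every instant, but it does not know $f_0$. Each follower has an intact connection to its own twin.

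An *admissible protocol* may use arbitrary memory, computation and packet size, together with a random seed independent of the leader. The only restriction is causality. The followers' inputs at time $k$ depend on the leader only through $y_0(0),\dots,y_0(\tau)$, where $\tau$ is the last clean instant in $[0,k]$. Let $e_i=y_0-y_i$.

**Problem LFCCA** (leader-following consensus against composite attacks, cf. [1]). Find an admissible protocol and $B<\infty$ such that $\limsup_{k\to\infty}|e_i(k)|\le B$ for every $i$, all initial states, and all systems and attacks satisfying Assumptions 1–5.

## IV. Main Results

### A. Design of a Learning TL against DoS Attacks

Let $\tau_0<\tau_1<\cdots$ be the clean instants, so that $\tau_j\ge j$. At time $\tau_j$ the virtual leader sends packet $j$, namely

$$\big(y_0(j),\ y_0(\tau_j)\big).$$

The first entry replays the leader's history in order, and the second is its current state. At each clean instant, every twin forwards to its children the packet that it received at the preceding clean instant. Thus twin $i$ receives packet $j$ at time $\tau_{j+h_i-1}$, and it knows $j$ and $\tau_j$ by counting.

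Suppose that twin $i$ holds packets $0,\dots,j$ at time $k$. It computes the linear combination $\hat p$ of the functions $K(\cdot-y_0(t))$, $0\le t<j$, that satisfies

$$\hat p(y_0(t))=y_0(t+1)-y_0(t),\qquad0\le t<j. \tag{3}$$

By the reproducing property, $\hat p$ is the orthogonal projection of $p$ onto the span of these functions. It therefore exists, is unique, and satisfies $\|p-\hat p\|\le\|p\|$. With $\hat f=\mathrm{id}+\hat p$, the twin outputs

$$\tilde y_i(k+1)=\hat f^{\,k+1-\tau_j}\big(y_0(\tau_j)\big). \tag{4}$$

Before its first packet arrives, it outputs $0$. This design uses $\sigma$, but not $L$, $\Omega$, $M$ or $\beta$.

**Theorem 1.** *Let Assumptions 1, 3 and 4 hold with $\beta\le\beta^*$. Then $\tilde e_i=y_0-\tilde y_i$ tends to zero for every $i$. Moreover, for all large $k$,*

$$|\tilde e_i(k+1)|\le C\Big(\frac L\alpha\Big)^{-(\beta^*-\beta)k},\qquad C=\frac{\sqrt{K(0)}\,\|p\|}{L-1}\Big(\frac L\alpha\Big)^{M+N}. \tag{5}$$

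**Proof.** For large $k$, the latest packet held by twin $i$ has index $j=k-J(k)-h_i+1$, which tends to infinity.

If two points of the leader's orbit are congruent, the orbit is finite modulo $2\pi$. For large $j$, (3) then gives $\hat f=f_0$ on the whole orbit, and the error is zero. Assume from now on that the orbit points are pairwise incongruent.

Let $n\in\{j-1,j\}$ be even and put $H=k+1-\tau_j$. Exactly $h_i-1$ clean instants lie in $(\tau_j,k]$. Hence $H\le J(k)+N$, and also $n\ge k-J(k)-N$. Since $(L/\alpha)^{\beta^*}=1/\alpha$,

$$L^H\alpha^n\le(L/\alpha)^{J(k)+N}\alpha^k\le(L/\alpha)^{M+N-(\beta^*-\beta)k}. \tag{6}$$

Define

$$R_n(x)=\prod_{t=0}^{n-1}\frac{|S(x-y_0(t))|}{\alpha}\le1 .$$

Let $z_t=\hat f^t(y_0(\tau_j))$ and $d_t=|z_t-y_0(\tau_j+t)|$. Then $d_0=0$. Applying Lemma 1(c) to $p-\hat p$ gives

$$d_{t+1}\le Ld_t+|\hat f(z_t)-f_0(z_t)|\le Ld_t+\sqrt{K(0)}\,\|p\|\,\alpha^nR_n(z_t).$$

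Summing the geometric series and using (6), we obtain

$$d_t\le C(L/\alpha)^{-(\beta^*-\beta)k}\max_{s<t}R_n(z_s),\qquad1\le t\le H. \tag{7}$$

As $|\tilde e_i(k+1)|=d_H$, this proves (5).

It remains to prove convergence when $\beta=\beta^*$. The functions $R_n$ are continuous on the circle $\mathbb R/2\pi\mathbb Z$ and nonincreasing in $n$. By Lemma 1(a), $R_n(x)\to0$ unless $y_0(t)\to x+\pi$ on the circle. If the orbit does not converge on the circle, Dini's theorem gives $\max R_n\to0$, and (7) gives $d_H\to0$.

Suppose instead that the orbit converges on the circle to $y^*$. Let $A$ be the closed arc of radius $2$ about $y^*$. Dini's theorem gives $\max_AR_n\to0$. For large $k$, we have $C\max_AR_n\le1$, and $y_0(t)$ is within distance $1$ of $y^*$ for all $t\ge\tau_j$. Induction using (7) shows that $z_t\in A$ for $0\le t\le H$. Therefore $d_H\le C\max_AR_n\to0$. ■

**Remark 2.** Suppose that the budget also held on every window. Then $k-\tau_j\le M+\beta(k-\tau_j)+N-1$, so $H$ would be bounded. Holding the value $y_0(\tau_j)$ would give an error of at most $\Omega H$ for every $\beta<1$. The threshold (1) is thus caused by the attacker's ability to save its budget. □

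### B. A Lower Bound for All Protocols

**Theorem 2.** *Let $\sigma,\Omega>0$, $L>1$ and $\beta^*<\beta<1$. There exist*

- *an initial state $y^\circ$ and a constant $\gamma>0$,*
- *a DoS schedule with $J(k)\le\beta k$ that starts at most $\log_2k$ attack intervals by time $k\ge1$, and*
- *leaders $f_\omega\in\mathcal F(\sigma,L,\Omega)$ indexed by $\omega\in\{0,1\}^{\mathbb N}$,*

*with the following property. Fix any admissible protocol and any follower dynamics, follower initial states and AAs. If $\omega$ consists of independent fair bits, $f_0=f_\omega$ and $y_0(0)=y^\circ$, then almost surely*

$$\limsup_{k\to\infty}\frac{|e_i(k)|}{k}\ge\gamma\qquad\text{for every }i. \tag{8}$$

*In particular, for each protocol there is one leader for which (8) holds almost surely.*

The leaders will behave as follows. While it is observed, the leader lingers near a repelling fixed point, so almost all data are collected there. The blackout starts when it reaches the opposite side of the circle, where these data say least about the map. It then returns to the fixed point, which amplifies the remaining uncertainty at a rate close to $L$.

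Since $\beta^*/(1-\beta^*)=-\ln\alpha/\ln L$, we can fix $\theta,\theta'$ with

$$\frac{-\ln\alpha}{\ln L}<\theta<\theta'<\frac{\beta}{1-\beta}.$$

Next fix $\ell\in(1,L)$, $\alpha_0\in(0,\alpha)$ and $\eta\in(0,1)$ such that

$$\ell^\theta\alpha_0>1,\qquad|S|\ge\alpha_0\ \text{ on }[\pi-2\eta,\pi+2\eta]. \tag{9}$$

Let $\mathcal X=\{\mathrm{id}+p:\ p\in X_\sigma,\ p(0)=0\}$, with the metric of $X_\sigma$. Its elements fix every point of $2\pi\mathbb Z$.

**Lemma 2.** There are an integer $m\ge2$, constants $\kappa>1$ and $0<a<b<2\pi$, and a nonempty open convex subset $\mathcal U$ of $\mathcal X$ with the following properties. Every $f\in\mathcal U$ belongs to $\mathcal F(\sigma,L,\Omega)$ and satisfies

$$f'>\kappa\text{ on }[0,b],\qquad f'>\ell\text{ on }[0,a],\qquad f(b)>2\pi+a .$$

Its inverse branch $\varphi_f:[0,2\pi+a]\to[0,b)$ satisfies $|\varphi_f^m(2\pi)-\pi|<\eta$.

**Proof.** Take $m\ge2$ so large that $\mu=2^{1/m}$ satisfies $\mu<\ell$ and $2\pi(L+1)(\mu-1)<\Omega$. Take $b\in(2\pi/\mu,2\pi)$ with $\mu b-2\pi<2\pi-b$. Choose a continuous $2\pi$-periodic function $v$ with $|v|<L$ such that

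$$v(0)>\ell,\quad v>1\text{ on }[0,\pi],\quad v=\mu\text{ on }[\pi,b],\quad\int_0^\pi v=\mu\pi,\quad\int_b^{2\pi}v=2\pi-\mu b .$$

This is possible because the two prescribed mean values lie in $(1,L)$ and $(-1,0)$, respectively.

Put $f_*(y)=\int_0^yv$. Then $f_*-\mathrm{id}$ is periodic, and $f_*(y)=\mu y$ on $[\pi,b]$. Hence $f_*^m(\pi)=2\pi$ and $f_*(b)>2\pi$. On $[0,b]$, the increment $f_*-\mathrm{id}$ rises from $0$ to $(\mu-1)b$. On $[b,2\pi]$, its modulus is at most $(L+1)(2\pi-b)$. Both bounds are below $\Omega$.

For suitable $\kappa$ and $a$, all the required inequalities therefore hold strictly for $f_*$. They persist on a small open $C^1$ ball of maps that fix $0$ and have periodic increments. Let $\mathcal U$ be the intersection of this ball with $\mathcal X$. It is nonempty because trigonometric polynomials are dense among periodic $C^1$ functions. ■

The value $\varphi_f(z)$ is jointly continuous in $(f,z)$, and

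$$0<\varphi_f(z)\le z/\kappa\quad(0<z\le2\pi+a),\qquad\varphi_f(z)\le z/\ell\quad(0<z\le a). \tag{10}$$

Fix an integer $q$ with $\kappa^{-q}(2\pi+a)\le a$. Then $\Lambda_f(z)=\varphi_f^q(z+2\pi)$ maps $[0,a]$ into $(0,a]$, and

$$f^q(\Lambda_f(z))=z+2\pi. \tag{11}$$

Let $E=(0,b)+2\pi\mathbb Z$. Call $x\in(0,b)$ a *gate* of $f$ of length $r$ if

$$f^t(x)\in E\quad(0\le t<r),\qquad f^r(x)\in\{4\pi,6\pi,\dots\}.$$

If an orbit reaches $2\pi\mathbb Z$, its points up to and including the first arrival are pairwise incongruent. Indeed, a repetition modulo $2\pi$ would force an earlier arrival.

**Lemma 3.** Let $x$ be a gate of $f\in\mathcal U$ of length $r$, and put $x_t=f^t(x)$. There is $\delta_0>0$, depending on $f$ only through $x_0,\dots,x_r$, with the following property. Suppose that $0<\delta\le\delta_0$ and that

- $g\in X_\sigma$ satisfies $g(x)=1$ and $g(x_1)=\dots=g(x_r)=0$;
- $f+\delta g\in\mathcal U$;
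- $w:\mathcal U\to(0,\delta]$ is continuous.

Then some $F=f+sg$ with $0<s\le\delta$ satisfies $F^t(x)\in E$ for $t<r$ and $F^r(x)=x_r+w(F)$.

**Proof.** Choose $\delta_0$ so that $[x_t,x_t+L^r\delta_0]\subset E$ for $t<r$. For $s\in[0,\delta]$, convexity gives $F=f+sg\in\mathcal U$, so $1<F'\le L$ on $E$. We have $F(x)=x_1+s$ and $F(x_t)=x_{t+1}$ for $1\le t<r$. By induction,

$$s\le F^t(x)-x_t\le L^{t-1}s,\qquad1\le t\le r.$$

The continuous function $s\mapsto F^r(x)-x_r-w(F)$ is thus negative at $0$ and nonnegative at $\delta$. It has a zero in $(0,\delta]$. ■

For an initial state $y^\circ$, call a pair $(f,k)$ *ready* if $f\in\mathcal U$ and $f^k(y^\circ)$ is congruent to a gate of $f$. For an integer $k\ge0$, write

$$k'=\lfloor(1+\theta')k\rfloor,\qquad\nu(k)=\Big\lfloor\frac{(\theta'-\theta)k}{2q}\Big\rfloor .$$

**Lemma 4.** Let $(f,k_0)$ be ready. For all large $k$ there are ready pairs $(F_0,k)$ and $(F_1,k)$ such that:

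(a) $F_0$ and $F_1$ tend to $f$ in $\mathcal X$ as $k\to\infty$;

(b) the orbits of $y^\circ$ under $F_0$ and $F_1$ agree with each other up to time $k$, and with its orbit under $f$ up to time $k_0$;

(c) $F_1^{k'}(y^\circ)-F_0^{k'}(y^\circ)=2\pi\nu(k)$.

**Proof.** Let $x^\circ\equiv f^{k_0}(y^\circ)$ be the given gate. Let $T>k_0$ be the first time at which $f^T(y^\circ)\in2\pi\mathbb Z$. Let $O$ be the set of the $T+1$ distinct congruence classes visited by this orbit.

*Step 1: A new gate.* Write $\varphi=\varphi_f$. For $j\ge q$, consider

$$x=\varphi^m\big(2\pi+\varphi^j(2\pi)\big). \tag{12}$$

Its orbit first visits $\varphi^t(2\pi+\varphi^j(2\pi))$ for $t=m,\dots,1$. It then visits $2\pi+\varphi^t(2\pi)$ for $t=j,\dots,1$, and ends at $4\pi$. So $x$ is a gate of length $r=m+j$.

For each fixed $t$, the points of the first kind lie in $(0,b)$ and are distinct for distinct $j$. They therefore avoid $O$ when $j$ is large. No point of the second kind is congruent to $x^\circ$, because the orbit of $\varphi^t(2\pi)\in(0,b)$ ends at $2\pi$, while that of $x^\circ$ ends at or beyond $4\pi$. Finally, $x\to\varphi^m(2\pi)$ as $j\to\infty$.

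We can thus fix $j$, independently of $k$, so that $|x-\pi|<\eta$, the class of $x$ is not in $O$, and no point $x_t=f^t(x)$ is congruent to $x^\circ$.

*Step 2: Lingering until time $k$.* Choose a real trigonometric polynomial $g_1$ with $g_1(x^\circ)=1$ that vanishes on all other classes of $O$ and at $x_0,\dots,x_r$. Apply Lemma 3 to $f$, $x^\circ$ and $g_1$, with

$$w(F)=\varphi_F^{\,k-T}(x),\qquad\delta=2\pi\kappa^{-(k-T)} .$$

Its hypotheses hold for large $k$, by (10) and the openness of $\mathcal U$. Call the resulting map $F_0$.

Then $F_0\to f$ as $k\to\infty$. The orbit of $y^\circ$ up to time $k_0$ is unchanged, and so is the whole orbit of $x$. Furthermore,

$$F_0^t(y^\circ)\equiv\varphi_{F_0}^{\,k-t}(x)\in\big(0,\kappa^{-(k-t)}x\big],\qquad T\le t\le k. \tag{13}$$

In particular $F_0^k(y^\circ)\equiv x$, so $(F_0,k)$ is ready.

*Step 3: A perturbation that the data do not reveal.* Form the list consisting of $F_0^t(y^\circ)$ for $0\le t<k$, together with $x_1,\dots,x_r$. Append $0$ if necessary to make its length even. Let $\Pi$ be the corresponding product in Lemma 1.

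For large $k$, every entry has distance from $x$ on the circle at least some positive constant independent of $k$. For $t<T$, this holds because $F_0^t(y^\circ)$ converges to a point whose class is in $O$. For $T\le t<k$, it follows from (13). The remaining entries are fixed and incongruent to $x$.

By (13), all but a bounded number of entries are congruent to points of $(0,\eta]$. By (9), each such entry contributes a factor of at least $\alpha_0$ to $|\Pi(x)|$. Hence $|\Pi(x)|\ge c\,\alpha_0^k$, with $c>0$ independent of $k$. The function $g_2=\Pi/\Pi(x)$ vanishes on the list, and Lemma 1(b) gives

$$g_2(x)=1,\qquad\|g_2\|\le c^{-1}\alpha_0^{-k}.$$

*Step 4: Separation.* Put $H=\lceil\theta k\rceil$ and $\nu=\nu(k)$. Apply Lemma 3 to $F_0$, $x$ and $g_2$, with

$$w(F)=\varphi_F^H\big(\Lambda_F^\nu(0)\big),\qquad\delta=a\ell^{-H}.$$

We check its hypotheses for large $k$. Since $\nu\ge1$, (10) gives $0<w\le\delta$. The number $\delta_0$ does not depend on $k$, because the orbit of $x$ does not. By (9),

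$$\|\delta g_2\|\le\frac ac\,(\ell^\theta\alpha_0)^{-k}\to0,$$

so $F_0+\delta g_2\in\mathcal U$. Call the resulting map $F_1$. Then (a) holds, and (b) holds because $g_2$ vanishes at the first $k$ orbit points.

Under $F_1$, the point $x$ reaches $4\pi+w(F_1)$ in $r$ steps and $4\pi+\Lambda_{F_1}^\nu(0)$ in $H$ further steps. By (11), it reaches $4\pi+2\pi\nu$ after another $q\nu$ steps. All earlier points lie in $E$. Thus $x$ is a gate of $F_1$, and $(F_1,k)$ is ready.

Under $F_0$, the orbit of $x$ stops at $4\pi$. For large $k$,

$$r+H+q\nu\le r+1+\tfrac12(\theta+\theta')k\le k'-k .$$

Both orbits of $y^\circ$ have therefore stopped by time $k'$, which proves (c). ■

**Proof of Theorem 2.** Choose $f_\emptyset\in\mathcal U$ and $\rho>0$ such that the closed ball of radius $\rho$ about $f_\emptyset$ in $\mathcal X$ lies in $\mathcal U$. Let $y^\circ$ be a gate of $f_\emptyset$, which exists by (12). Put $k_0=0$.

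Suppose that ready pairs $(f_v,k_{n-1})$ have been defined for all binary words $v$ of length $n-1$. Apply Lemma 4 to each of these finitely many pairs with one common $k=k_n\ge2^n$. Call the resulting maps $f_{v0}$ and $f_{v1}$. Take $k_n$ so large that, for all $v$ and $s\in\{0,1\}$,

$$\|f_{vs}-f_v\|\le2^{-n}\rho,\qquad\big|f_{vs}^{k'_{n-1}}(y^\circ)-f_v^{k'_{n-1}}(y^\circ)\big|\le1, \tag{14}$$

and

$$(1-\beta)k_n'\le k_n-k'_{n-1}. \tag{15}$$

Condition (14) is possible by Lemma 4(a). Condition (15) is possible because $(1-\beta)(1+\theta')<1$, and it implies $k_n>k'_{n-1}$.

Jam exactly the instants in the intervals $(k_n,k_n']$, $n\ge1$. For $t$ in the $n$-th interval, (15) gives

$$J(t)\le k'_{n-1}+t-k_n\le t-(1-\beta)k_n'\le\beta t .$$

Between the intervals $J$ is constant, so the budget holds at all times. The bound on the number of intervals follows from $k_n\ge2^n$.

By (14), the maps $f_{\omega_1\dots\omega_n}$ converge to some $f_\omega\in\mathcal U$. Let $y_0$ be the orbit of $y^\circ$ under $f_\omega$. By Lemma 4(b) and continuity, it agrees up to time $k_n$ with the orbit under $f_{\omega_1\dots\omega_n}$, and this segment depends only on $\omega_1,\dots,\omega_{n-1}$.

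Apply this fact with $n+1$ in place of $n$, and use (14). It shows that $y_0(k_n')$ depends only on $\omega_1,\dots,\omega_n$ and lies within $1$ of $f^{k_n'}_{\omega_1\dots\omega_n}(y^\circ)$. By Lemma 4(c), flipping $\omega_n$ changes $y_0(k_n')$ by at least $2\pi\nu(k_n)-2$.

Now fix the protocol's seed. Since $(k_n,k_n']$ is jammed, $y_i(k_n')$ depends only on $\omega_1,\dots,\omega_{n-1}$. The event

$$|e_i(k_n')|\ge\pi\nu(k_n)-1$$

is therefore determined by the first $n$ bits, and it has conditional probability at least $1/2$ given the first $n-1$ bits. The probability that $j$ consecutive such events all fail is at most $2^{-j}$. Hence infinitely many of them occur almost surely. This proves (8) with

$$\gamma=\frac{\pi(\theta'-\theta)}{2q(1+\theta')}.$$

The last assertion of the theorem follows from Fubini's theorem. ■

**Remark 3.** The schedule is fixed in advance and may be announced to the protocol. The bound also holds if every clean instant gives every follower the leader's entire past, including its motion during earlier blackouts. □

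### C. Tracking between CPL and TL against Unbounded AAs

On the CPL we use the fixed-gain law

$$\Delta u_i(k)=\lambda\big(\tilde y_i(k+1)-y_i(k)\big),\qquad\lambda=\frac{2}{\varepsilon+b_c}. \tag{16}$$

The one-step-ahead reference and the error decomposition below follow [1].

**Theorem 3.** *Under Assumptions 1–5, Problem LFCCA is solvable if and only if $\beta\le\beta^*$. In that case, (3), (4) and (16) achieve*

$$\limsup_{k\to\infty}|e_i(k)|\le\frac{(b_c-\varepsilon)\Omega+b_c(b_c+\varepsilon)\bar d}{2\varepsilon}. \tag{17}$$

**Proof.** Necessity follows from Theorem 2. For sufficiency, Assumption 2 and (16) give

$$e_i(k+1)=(1-\lambda\phi_i(k))\big(e_i(k)+\Delta y_0(k+1)\big)+\lambda\phi_i(k)\tilde e_i(k+1)-\phi_i(k)\Delta\chi_i(k).$$

Here $|1-\lambda\phi_i(k)|\le\zeta:=(b_c-\varepsilon)/(b_c+\varepsilon)<1$, and $\tilde e_i\to0$ by Theorem 1. Hence

$$\limsup_{k\to\infty}|e_i(k)|\le\frac{\zeta\Omega+b_c\bar d}{1-\zeta},$$

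which is (17). ■

**Remark 4.** The ultimate bound in [1] contains a TL term that is exponential in $M$. The bound (17) does not depend on $M$, $\beta$ or the graph. □

### D. Necessity of the Conditions on the Leader

**Corollary 1.** *Let $\sigma,\Omega>0$ and $L>1$. For every $\beta\in(0,1)$, the conclusion of Theorem 2 holds for each of the following classes of $L$-Lipschitz leaders with increments bounded by $\Omega$:*

*(a) scalar leaders with $2\pi$-periodic real-analytic increments and no prescribed strip;*

*(b) scalar leaders with increments bounded and holomorphic in $|\operatorname{Im}z|<\sigma$ and no prescribed period;*

*(c) leaders on Euclidean $\mathbb R^2$ whose increments are $2\pi$-periodic in each variable, and bounded and holomorphic on the product of two such strips. Here (8) holds already for the first coordinate.*

**Proof.** Write $\beta^*(\sigma,L)$ for the value in (1). As $\sigma\to0$, we have $\alpha\to1$ and $\beta^*(\sigma,L)\to0$. This gives (a).

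For (b), take $Q$ with $\beta^*(2\sigma/Q,L)<\beta$. Apply Theorem 2 to $\mathcal F(2\sigma/Q,L,\Omega/Q)$, and replace each leader $f$ by $y\mapsto Qf(y/Q)$.

For (c), fix $L'\in(1,L)$ and an integer $Q\ge2$ such that

$$\beta^*(2\sigma/Q,L')<\beta,\qquad L'+(L'+1)/Q<L.$$

The normalized Fejér kernel

$$D(y)=\Big(\frac{\sin(Qy/2)}{Q\sin(y/2)}\Big)^2$$

is a nonnegative trigonometric polynomial with $D(0)=1$. Its $Q$ translates by multiples of $2\pi/Q$ sum to $1$. For $f=\mathrm{id}+p\in\mathcal F(2\sigma/Q,L',\Omega')$, put $t_j=(z+2\pi j)/Q$ and define

$$P(y,z)=\sum_{j=0}^{Q-1}p(t_j)D(y-t_j),\qquad G(y,z)=(y,z)+P(y,z)\,(1,Q).$$

The increment of $G$ has the required periodicity, and it is bounded and holomorphic on the product of strips. Since $P(t,Qt)=p(t)$, we have $G(t,Qt)=(f(t),Qf(t))$.

Let $v=\sum_jp'(t_j)D(y-t_j)$. This is a convex combination of values of $p'$, so $|1+v|\le L'$. The Jacobian of $G$ is

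$$\begin{pmatrix}1&v/Q\\0&1+v\end{pmatrix}+\partial_yP\begin{pmatrix}1&-1/Q\\Q&-1\end{pmatrix}.$$

The first matrix has norm at most $L'+(L'+1)/Q<L$. Also $|\partial_yP|\le Q\Omega'\max|D'|$ and $|P|\le\Omega'$. For small $\Omega'$, every such $G$ is therefore $L$-Lipschitz with increments bounded by $\Omega$.

On the invariant line $z=Qy$, observing the orbit of $G$ is equivalent to observing that of $f$. Theorem 2 for $\mathcal F(2\sigma/Q,L',\Omega')$ now gives (c). ■

## V. Numerical Example

Jacobi's product formulas give $\alpha=\vartheta_4/\vartheta_3$ at the nome $e^{-\pi^2/(2\sigma)}$. For $\sigma=\pi/2$ the nome is $e^{-\pi}$, where this ratio has the classical value $2^{-1/4}$. For leaders of slope at most $2$ on this strip, the critical duty cycle is therefore exactly $1/5$. The table evaluates (1) for $L=2$.

| $\sigma$ | $1/2$ | $1$ | $\pi/2$ | $\pi$ |
|---|---|---|---|---|
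| $\alpha$ | 0.9998 | 0.972 | 0.841 | 0.414 |
| $\beta^*$ | 0.0003 | 0.040 | 0.200 | 0.560 |

## VI. Conclusion

For unknown scalar leaders in $\mathcal F(\sigma,L,\Omega)$ and a DoS budget counted from time zero, UUB consensus under composite attacks is possible exactly up to the duty cycle (1). At or below this value, the TL error can be driven to zero. Above it, every protocol suffers errors of linear order for some leader.

The threshold is a worst-case statement over the class, and particular leaders may tolerate more jamming. The positive result relies on exact real-valued data and on memory that grows with time. The corresponding thresholds for finite packet sizes and for statistically typical leader orbits are not determined here.
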